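# Sublinear singular value transformation from entry samples alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a classical algorithm for singular value transformation that accesses a matrix $A$ only through entry queries and entries sampled in proportion to their squared magnitudes. The framework of Chia, Gilyén, Li, Lin, Tang and Wang, and its successors, also require row norms and samples from prescribed rows. That stronger access cannot be simulated from entry samples at dimension-independent cost.

Let $f$ be $L$-Lipschitz and put $K=L^2\|A\|_F^2/\epsilon^2$. We compute a CUR decomposition within spectral distance $\epsilon$ of $f^{(\mathrm{SV})}(A)$ in time $O(K^5)$. The main theorem of Chia et al. takes time $\widetilde O(K^{18})$ with row and column access. We apply $f^{(\mathrm{SV})}(A)$ to a vector in time $O(K^4)$ using $O(K^2)$ samples, and we prove that this number of samples is optimal. Both outputs support entry queries and approximate sampling in time polynomial in $K$. None of the bounds depends on the dimensions.

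## 1 Introduction

**Motivation.** Quantum-inspired algorithms [Tan19] replace a quantum state by a vector whose entries can be queried and sampled. For matrices they assume more. Following Frieze, Kannan and Vempala [FKV04], they sample rows, divide them by their norms, and then sample within those rows.

A squared row norm is a marginal probability, a sum over all columns. A data structure can store these sums, but an implicitly given matrix need not provide them. An example is a many-body state whose amplitudes can be computed and sampled [VdN11], viewed as a matrix across an arbitrary cut. Quantum algorithms do not need the marginals: a circuit preparing $\sum_{i,j}A(i,j)|i\rangle|j\rangle$ already gives a block-encoding of $AA^\dagger$ [GSLW19, Lemma 45]. We show that classical algorithms do not need them either.

**Main results.** Let $A=A^{(1)}+\dots+A^{(\tau)}$. Theorem 3.1 of [CGL+19] approximates $f^{(\mathrm{SV})}(A)$ in time $\widetilde O\big((\tau L^2\sum_\ell\|A^{(\ell)}\|_F^2/\epsilon^2)^{18}\big)$, given row and column access to every summand. We weaken the hypothesis and lower the exponent. Put
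$$K=\frac{L^2\big(\sum_\ell\|A^{(\ell)}\|_F\big)^2}{\epsilon^2}\le\frac{\tau L^2\sum_\ell\|A^{(\ell)}\|_F^2}{\epsilon^2}.$$

**Main theorem** (informal; see Theorems 3.1–3.3). *Suppose each summand is given only by sample and query access to the vector of its entries. Then $f^{(\mathrm{SV})}(A)$ can be approximated to spectral error $\epsilon$ in time $O(\tau K^5)$. For a unit vector $b$ with sample and query access, $f^{(\mathrm{SV})}(A)b$ can be approximated to error $\epsilon$ in time $O(\tau K^4)$, and $\Theta(K^2)$ samples are necessary and sufficient.*

For a single matrix, the worst-case bounds compare as follows.

| | Access to $A$ | Output | Time |
|---|---|---|---|
| [CGL+19] | rows and columns | matrix | $\widetilde O(K^{18})$ |
| [BT24] | rows, after linear-time preprocessing | vector | $\widetilde O(K^{6.5})$ |
| Theorem 3.1 | entries | matrix | $O(K^5)$ |
| Theorem 3.2 | entries | vector | $O(K^4)$ |

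Our output access is also entrywise, and our output samples are approximate. The approximate isometries returned in [CGL+19] cannot be computed in this model (Remark 6.1).

**Techniques.** One sampled entry gives an unbiased estimator of $A^\dagger$, and forming it requires no row norm. We insert a fresh copy into each step of a discretization of the wave equation $\ddot X=-AA^\dagger X$, while leaving the factor $A$ exact. The entire evolution then reduces to one triangular system built from the sampled submatrix. Its error is a martingale, whose variance we bound by a Parseval identity for divided differences.

Sampling from the output needs a second idea, because the usual rejection sampler also divides by marginals. We estimate the acceptance probability with a Markov chain that exchanges the column indices of two sampled entries. This chain may have a tiny spectral gap. We show that its time averages are nevertheless accurate on average over the rows.

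**Prior work.** Singular value transformation was dequantized in [CGL+19] and [JLS20]. The journal version [CGL+22] has better exponents and still uses row access. So do the robust algorithms of [LG23] and the eigenvalue algorithms of [BDD+24, MWW26]. We know of no earlier polynomial-time, dimension-independent algorithm for our problem under entry sampling.

The closest work is that of Bakshi and Tang [BT24]. For $\|A\|=1$, they apply a bounded polynomial of degree $d$ to a vector in time $\widetilde O(d^{11}\|A\|_F^4/\epsilon^2)$. A general $1$-Lipschitz function needs $d=\Theta(1/\epsilon)$, which gives $\widetilde O(\|A\|_F^4/\epsilon^{13})$ and the entry in the table. Our bound $O(\|A\|_F^8/\epsilon^8)$ is smaller when $\|A\|_F^4\ll\epsilon^{-5}$. At constant accuracy their algorithm is faster if row access is available, and the fourth power of $\|A\|_F$ is essentially optimal there [CHKO26].

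We borrow the following ideas.

- The estimator of $A^\dagger$ is the one-sample case of the entrywise sketch of [BT24], who also resample it inside a three-term recurrence. They do so after reducing the dimensions by row and column sampling, the step that is unavailable here.
- The inner product estimator is from [VdN11, Tan19].
- Entries that are large relative to a product of weights are also discarded in [BDD+24].
- Exchange moves that cancel unknown normalizations appear in [MGM06].
- Our bound on time averages starts from the resolvent estimate of Kipnis and Varadhan [KV86].

**Open questions.**

- We do not show that our running times are optimal. Do $\widetilde O(K^2)$ entry queries suffice?
- For the full matrix in spectral norm, the sample complexity lies between $K^2$ and $K^3$. What is its order?
- Can the output be sampled exactly?

**Organization.** Section 2 defines the model. Section 3 states the theorems and proves three tools, and Section 4 gives applications. Section 5 analyzes the recurrence and the sampler. Section 6 proves the main theorems.

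## 2 Preliminaries

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Arithmetic is exact. Arithmetic operations, oracle calls, and evaluations of $f$ or of elementary functions have unit cost.

### 2.1 Linear algebra

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{vec}(A)$ is the vector of entries of $A$. If $A=\sum_i\sigma_iu_iv_i^\dagger$ is a singular value decomposition and $f(0)=0$, then $f^{(\mathrm{SV})}(A)=\sum_if(\sigma_i)u_iv_i^\dagger$.

A polynomial of definite parity has the form $p(x)=x^\varrho\gamma(x^2)$ with $\varrho\in\{0,1\}$. We define $p(A)=\gamma(AA^\dagger)$ if $p$ is even, and $p(A)=\gamma(AA^\dagger)A=p^{(\mathrm{SV})}(A)$ if $p$ is odd. For Hermitian $A$, both agree with the usual matrix polynomial.

### 2.2 Entry sampling oracles

Sample and query access $\mathrm{SQ}(v)$ provides entries of $v$, the norm $\|v\|$, and independent samples from $\mathcal D_v(i)=|v(i)|^2/\|v\|^2$. Row access $\mathrm{SQ}(A)$ provides this for every row and for the vector of row norms. It implies $\mathrm{SQ}(\operatorname{vec}A)$.

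**Definition 2.1** (Entry sampling). We have $\mathrm{ES}_\Phi(A)$, for a known $\Phi\ge\|A\|_F$, if we can query entries of $A$ and make independent *draws*. A draw returns $(i,j)$ with probability $|A(i,j)|^2/\Phi^2$, and returns $\bot$ with the remaining probability.

**Lemma 2.2** (Sums). *Given $\mathrm{SQ}(\operatorname{vec}A^{(\ell)})$ for nonzero $A^{(1)},\dots,A^{(\tau)}$, we have $\mathrm{ES}_\Phi(A)$ for $A=\sum_\ell A^{(\ell)}$ and $\Phi=\sum_\ell\|A^{(\ell)}\|_F$. Each call takes time $O(\tau)$, and each draw uses one sample.*

*Proof.* Choose $\ell$ with probability $\|A^{(\ell)}\|_F/\Phi$ and sample an entry of $A^{(\ell)}$. The position $(i,j)$ has the computable probability
$$P(i,j)=\frac1\Phi\sum_\ell\frac{|A^{(\ell)}(i,j)|^2}{\|A^{(\ell)}\|_F}\ge\frac{|A(i,j)|^2}{\Phi^2},$$
by Cauchy–Schwarz. Keep it with probability $|A(i,j)|^2/(\Phi^2P(i,j))$, and otherwise return $\bot$. ∎

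We therefore state all results for $\mathrm{ES}_\Phi$.

## 3 Main results and technical tools

### 3.1 Main results

Throughout, $0<\epsilon\le L\Phi$ and $K=(L\Phi/\epsilon)^2$.

**Theorem 3.1** (Singular value transformation). *Suppose we have $\mathrm{ES}_\Phi(A)$, and $f:[0,\infty)\to\mathbb C$ is $L$-Lipschitz with $f(0)=0$. With $O(K^3)$ draws and $O(K^5)$ time, we can compute a description of $B=CUR$, where $C$ and $R$ consist of $O(K^3)$ columns and rows of $A$. With probability at least $9/10$, the following hold.*

1. *$\|B-f^{(\mathrm{SV})}(A)\|\le\epsilon$ and $\|B\|_F\lesssim L\Phi$.*
2. *An entry of $B$ can be computed in time $O(K^5)$, and $\|B\|_F$ can be estimated within $4\epsilon$ in time $O(K^8)$.*
3. *If $\|B\|_F\ge24\epsilon$, we can sample from a distribution within total variation distance $12\epsilon/\|B\|_F$ of $\mathcal D_{\operatorname{vec}B}$ in expected time $O(K^{14.3})$.*

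The proof is in Section 6.1.

**Theorem 3.2** (Action on a vector). *Suppose we have $\mathrm{SQ}(b)$ with $\|b\|=1$. Let $F$ be either*

- *$f^{(\mathrm{SV})}(A)$, with $A$ and $f$ as in Theorem 3.1; or*
- *$f(H)$, where $H$ is Hermitian, we have $\mathrm{ES}_\Phi(H)$, and $f:\mathbb R\to\mathbb C$ is $L$-Lipschitz with $|f(0)|\le L\Phi$.*

*With $O(K^2)$ draws, $O(K)$ samples of $b$ and $O(K^4)$ time, we can compute a description of a vector $u$. With probability at least $9/10$, the following hold.*

1. *$\|u-Fb\|\le\epsilon$.*
2. *An entry of $u$ can be computed in time $O(K^2)$ without further draws, and $\|u\|$ can be estimated within $4\epsilon$ in time $O(K^3)$.*
3. *If $\|u\|\ge24\epsilon$, we can sample from a distribution within total variation distance $12\epsilon/\|u\|$ of $\mathcal D_u$ in expected time $O(K^{5.5})$.*

The proof is in Section 6.2. A scalar shift of $H$, as in [CGL+19, Theorem 3.3], can be absorbed into $f$.

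**Theorem 3.3** (Sample lower bound). *Consider an algorithm that is given $\mathrm{SQ}(\operatorname{vec}A)$, $f$, $\epsilon$ and an index $i$, and returns $u(i)$. Here the random vector $u$ must satisfy $\|u-f^{(\mathrm{SV})}(A)e_1\|\le\epsilon$ with probability at least $9/10$. Take $\Phi=\|A\|_F$, and suppose the number of oracle calls, including preprocessing, is bounded by some function of $K$. Then, for arbitrarily large $K$, the algorithm uses $\Omega(K^2)$ samples in the worst case.*

The proof is in Section 6.3.

### 3.2 Technical tools

Suppose we have $\mathrm{ES}_1(A)$. From one draw, define $Y=e_je_i^T/A(i,j)$ if the outcome is $(i,j)$, and $Y=0$ if it is $\bot$.

**Proposition 3.4** (One-entry estimator; cf. [BT24]). *We have $\mathbb EY=A^\dagger$. For fixed matrices $F$ and $X$,*
$$\mathbb E\|F(Y-A^\dagger)X\|_F^2\le\|F\|_F^2\|X\|_F^2 .$$

*Proof.* The mean is $\sum_{i,j}\overline{A(i,j)}\,e_je_i^T$. The variance is at most the second moment, which is $\sum_{A(i,j)\ne0}\|Fe_j\|^2\|e_i^TX\|^2$. ∎

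For the rest of the paper, a parameter $t\ge1$ determines
$$N=\lceil32t^4\rceil,\qquad \lambda=N/t\ge32,\qquad h=2/\lambda=2t/N .$$
For a polynomial $p$ of degree less than $2N$, put
$$\|p\|_\infty=\max_{|x|\le\lambda}|p(x)|,\qquad \|p\|_*=\max_{|x|\le\lambda}|p'(x)|\sqrt{1-x^2/\lambda^2},\qquad p[x,y]=\frac{p(x)-p(y)}{x-y}.$$
Bernstein's inequality states that $|p'(x)|\sqrt{a^2-x^2}\le\deg(p)\max_{[-a,a]}|p|$ for $|x|\le a$. In particular,
$$\|p\|_*\le2t\|p\|_\infty. \tag{1}$$

**Lemma 3.5** (Divided differences). *Let $\deg p<2N$, $|x|\le\lambda$ and $|y|\le1$. Put $\kappa(z)=\min(t,1/|z|)$. Then*
$$|p[x,y]|\lesssim\|p\|_*,\qquad |p[x,y]|\lesssim\|p\|_\infty\,\kappa(x-y),\qquad |\partial_yp[x,y]|\lesssim\|p\|_*\,\kappa(x-y).$$

*Proof.* Since $|y|\le\lambda/4$,
$$|p(x)-p(y)|\le\lambda\|p\|_*\,|\arcsin(x/\lambda)-\arcsin(y/\lambda)|\lesssim\|p\|_*|x-y|.$$
This is the first bound. The second follows from the first, (1), and $|p(x)-p(y)|\le2\|p\|_\infty$.

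Next, $\partial_yp[x,y]=(p[x,y]-p'(y))/(x-y)$ has modulus $\lesssim\|p\|_*/|x-y|$. If $|x|>\lambda/2$, this proves the third bound, because $1/|x-y|\le4/\lambda\le t$. For $|x|\le\lambda/2$, apply Bernstein's inequality to $p'$ on $[-3\lambda/4,3\lambda/4]$. It gives $|p''|\lesssim t\|p\|_*$ on $[-\lambda/2,\lambda/2]$, and Taylor's theorem gives $|\partial_yp[x,y]|\lesssim t\|p\|_*$. ∎

**Lemma 3.6** (Polynomial approximation). *Let $f:\mathbb R\to\mathbb C$ be $1$-Lipschitz with $f(0)=0$. In time $O(N^2)$ we can compute a polynomial $p$ of degree less than $2N$ such that*
$$p(0)=p'(0)=0,\qquad \|p\|_*\le2,\qquad \max_{|x|\le\lambda}|p(x)-f(x)|\lesssim1/t .$$
*It satisfies $\|p/x\|_\infty\lesssim1$ and $\|p/x^2\|_\infty\lesssim t$. If $f$ is odd, so is $p$.*

*Proof.* The function $\psi\mapsto f(\lambda\sin\psi)$ is $\lambda$-Lipschitz and invariant under $\psi\mapsto\pi-\psi$. Interpolate it linearly between the multiples of $\pi/(2N)$. Then convolve with the Jackson kernel $J(\psi)\propto(\sin(N\psi/2)/\sin(\psi/2))^4$. This kernel is an even probability density on $[-\pi,\pi]$ and a trigonometric polynomial of degree $2N-2$, with $\int|\psi|J\lesssim1/N$.

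Both operations preserve the Lipschitz bound, the invariance, and oddness. They change the function by $O(\lambda/N)=O(1/t)$. By the invariance, the result equals $p_0(\lambda\sin\psi)$ for a polynomial $p_0$, and $\|p_0\|_*\le1$. With $x=\lambda\sin\psi$, set
$$p(x)=p_0(x)-p_0(0)-p_0'(0)\frac{\lambda}{2N-1}\sin((2N-1)\psi).$$
The last term is an odd polynomial in $x$ with derivative $p_0'(0)$ at zero. Its size is at most $1/t$, and its $\|\cdot\|_*$ seminorm is at most $1$. Also $|p_0(0)|\lesssim1/t$. This gives the displayed properties.

The bounds on $p(x)/x=p[x,0]$ and $p(x)/x^2=\partial_yp[x,0]$ follow from Lemma 3.5. Each of the $O(N)$ Fourier coefficients is an explicit sum of $O(N)$ terms, which gives the running time. ∎

## 4 Applying the framework without row access

### 4.1 Hamiltonian simulation

**Corollary 4.1.** *Given $\mathrm{SQ}(\operatorname{vec}H)$ for Hermitian $H$, $\mathrm{SQ}(b)$ for a unit vector $b$, and $\epsilon\le1$, we can describe an $\epsilon$-approximation of $e^{isH}b$ in time $O((1+|s|\|H\|_F)^8/\epsilon^8)$, with probability at least $9/10$.*

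*Proof.* Use Theorem 3.2 with $f(x)=e^{isx}$ and $L=|s|+1/\|H\|_F$. ∎

The corresponding exponent in [CGL+19, Corollary 4.2] is $36$.

### 4.2 Matrix inversion

For $\theta>0$ and $0<\xi<1$, let $f$ vanish below $(1-\xi)\theta$, equal $1/x$ above $\theta$, and interpolate linearly in between. Then $f^{(\mathrm{SV})}(A^\dagger)$ is a threshold pseudoinverse of $A$.

**Corollary 4.2.** *Given $\mathrm{SQ}(\operatorname{vec}A)$, we can describe this pseudoinverse to spectral error $\epsilon$ in time $O\big(1+(\|A\|_F^2/(\xi^2\theta^4\epsilon^2))^5\big)$, with probability at least $9/10$.*

*Proof.* Entry sampling for $A$ is also entry sampling for $A^\dagger$. Use Theorem 3.1 with $L=1/(\xi\theta^2)$. If $\epsilon>L\|A\|_F$, output zero. ∎

### 4.3 Entanglement across an arbitrary cut

**Corollary 4.3.** *Suppose we have $\mathrm{SQ}(\Psi)$ for a pure state $\Psi$ whose Schmidt rank across a given cut is at most $r$. For $0<\delta<1$, its entanglement entropy across that cut can be estimated within $\delta$, with probability at least $4/5$, in time $r^5\delta^{-12}\operatorname{polylog}(2r/\delta)$.*

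*Proof.* Arrange the amplitudes as a matrix $A$ across the cut. The entropy is $-\sum_i2\sigma_i^2\ln\sigma_i$, and $\sum_i\sigma_i\le\sqrt r$. Put $\epsilon=\delta/(4\sqrt r)$. Let $f(x)=-2x\ln\max(x,\epsilon)$ on $[0,1]$, and $f=0$ beyond. Then $f$ is within $\epsilon$ of $-2x\ln x$ on $[0,1]$, and we may take $L=2+2\ln(1/\epsilon)$.

For the matrix $B$ of Theorem 3.1, $\operatorname{Tr}(A^\dagger B)$ is within $2\epsilon\sqrt r=\delta/2$ of the entropy. This trace is the mean of $B(i,j)/A(i,j)$ over a draw, and the second moment is at most $\|B\|_F^2\lesssim L^2$. Average $O(L^2/\delta^2)$ draws. ∎

## 5 Approximating matrix polynomials and sampling from products

### 5.1 A recurrence with one draw per step

Suppose we have $\mathrm{ES}_1(A)$. Fix a parity. With $x=\lambda\sin\psi$, define
$$\phi_k(x)=\frac{\sin2k\psi}{\cos\psi}\quad\text{(odd case)},\qquad \phi_k(x)=\frac{\cos(2k-1)\psi}{\cos\psi}\quad\text{(even case)}.$$
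Both families satisfy $\phi_{k+1}=(2-h^2x^2)\phi_k-\phi_{k-1}$. The initial values $(\phi_0,\phi_1)$ are $(0,hx)$ in the odd case and $(1,1)$ in the even case. Hence $\phi_1,\dots,\phi_N$ form a basis of the polynomials of that parity and degree less than $2N$. We also denote the odd family by $s_k$. For $|x|\le1$ and $k\le N$,
$$|\phi_k(x)|\le\sqrt2,\qquad |s_k(x)|\le kh|x|\le2t|x|. \tag{2}$$

Let $p=\sum_{k=1}^Nc_k\phi_k$. Take independent copies $Y_1,\dots,Y_{N-1}$ of $Y$. Set $X_0=\phi_0(A)$, $X_1=\phi_1(A)$, and
$$X_{k+1}=2X_k-X_{k-1}-h^2AY_kX_k,\qquad \widehat p=\sum_{k=1}^Nc_kX_k. \tag{3}$$

**Theorem 5.1.** *We have $\mathbb E\widehat p=p(A)$. Let $Z$ be a possibly random matrix, independent of the draws, and put $\zeta^2=\max_{k\le N}\mathbb E\|\phi_k(A)Z\|_F^2$. Then*
$$\mathbb E\|(\widehat p-p(A))Z\|_F^2\lesssim\frac{\zeta^2\|p\|_*^2}{t^2},\qquad \mathbb E\|A^\dagger(\widehat p-p(A))Z\|_F^2\lesssim\frac{\zeta^2\|p\|_\infty^2}{t^2}.$$

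*Proof.* *Step 1: the error is a martingale.* The difference $\Xi_k=X_k-\phi_k(A)$ satisfies $\Xi_0=\Xi_1=0$ and
$$\Xi_{k+1}=(2I-h^2AA^\dagger)\Xi_k-\Xi_{k-1}-h^2A(Y_k-A^\dagger)X_k .$$
The matrices $s_k(A)$ solve the homogeneous recurrence, with $s_0(A)=0$ and $s_1(A)=hA$. Therefore
$$\Xi_k=-h\sum_{l=1}^{k-1}s_{k-l}(A)(Y_l-A^\dagger)X_l. \tag{4}$$
Writing $G_l=\sum_{k>l}c_ks_{k-l}$, we obtain
$$\widehat p-p(A)=-h\sum_{l=1}^{N-1}G_l(A)(Y_l-A^\dagger)X_l. \tag{5}$$
The matrix $X_l$ depends only on $Y_1,\dots,Y_{l-1}$. So the summands in (4) and (5) are martingale differences, also after multiplication by $Z$. This proves unbiasedness and shows that their second moments add.

*Step 2: the iterates stay bounded.* By (2), $\|s_k(A)\|_F\le2t$. Proposition 3.4 and (4) give
$$\mathbb E\|X_kZ\|_F^2\le\zeta^2+4t^2h^2\sum_{l=1}^{k-1}\mathbb E\|X_lZ\|_F^2 .$$
Since $4t^2h^2N=16t^4/N\le1/2$, induction yields $\mathbb E\|X_kZ\|_F^2\le2\zeta^2$.

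*Step 3: a Parseval identity.* We claim that for $0\le\sigma\le1$,
$$h^2\sum_l|G_l(\sigma)|^2\lesssim t^{-2}\min\big(\|p\|_\infty^2,\ \sigma^2\|p\|_*^2\big). \tag{6}$$
Write $\phi_k(x)=x^\varrho\chi_k(x^2)$ and $p(x)=x^\varrho\gamma(x^2)$. The difference $\delta_k=\chi_k(x^2)-\chi_k(\sigma^2)$ has $\delta_0=\delta_1=0$ and satisfies
$$\delta_{k+1}=(2-h^2\sigma^2)\delta_k-\delta_{k-1}-h^2(x^2-\sigma^2)\chi_k(x^2).$$
As in (4), $\sigma\delta_k=-h(x^2-\sigma^2)\sum_{l=1}^{k-1}s_{k-l}(\sigma)\chi_l(x^2)$. Multiply by $c_kx^\varrho$ and sum over $k$ to get
$$-h\sum_lG_l(\sigma)\phi_l(x)=\sigma x^\varrho\,\frac{\gamma(x^2)-\gamma(\sigma^2)}{x^2-\sigma^2}=\frac{p[x,\sigma]-p[x,-\sigma]}2=:D(x).$$
For either parity, the functions $\phi_l(\lambda\sin\psi)\cos\psi$ with $l\ge1$ are orthogonal on $[0,\pi/2]$ and have squared norm $\pi/4$. Hence
$$\frac\pi4h^2\sum_l|G_l(\sigma)|^2=\int_0^{\pi/2}|D(\lambda\sin\psi)|^2\cos^2\psi\,d\psi\le\frac1\lambda\int_0^\lambda|D(x)|^2\,dx .$$
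We have $\int_{\mathbb R}\kappa^2=4t$. The second bound of Lemma 3.5 therefore gives $\int_0^\lambda|D|^2\lesssim t\|p\|_\infty^2$. Also $D(x)=\frac12\int_{-\sigma}^\sigma\partial_yp[x,y]\,dy$, so the third bound and Minkowski's inequality give $\int_0^\lambda|D|^2\lesssim t\sigma^2\|p\|_*^2$. Since $t/\lambda\le t^{-2}$, (6) follows.

*Step 4: conclusion.* Apply Proposition 3.4 and Step 2 to (5). The two errors in the theorem are at most
$$2\zeta^2\sum_ih^2\sum_l|G_l(\sigma_i)|^2\qquad\text{and}\qquad2\zeta^2\sum_i\sigma_i^2\,h^2\sum_l|G_l(\sigma_i)|^2,$$
where the $\sigma_i$ are the singular values of $A$. Now use (6) and $\sum_i\sigma_i^2\le1$. ∎

The matrices $X_k$ are never formed. Let $S$ be the set of steps whose draw is not $\bot$, and let $(i_k,j_k)$ be the outcome at step $k\in S$. Define the $S\times S$ matrix
$$T(k,l)=\begin{cases}h^2(k-l)A(i_k,j_l)&l<k,\\ A(i_k,j_k)&l=k,\\ 0&l>k.\end{cases}$$
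It is invertible, because drawn entries are nonzero.

**Lemma 5.2** (Succinct description). *Let $C$ have columns $A(\cdot,j_k)$, and let $E$ have rows $e_{i_k}^T$, for $k\in S$. Put $R=EA$ and $d_l=h^2\sum_{k>l}(k-l)c_k$. Then*
$$\widehat p=\begin{cases}p'(0)A-C\operatorname{diag}(d_l)\,T^{-1}\operatorname{diag}(kh)\,R&p\text{ odd},\\ p(0)I-C\operatorname{diag}(d_l)\,T^{-1}E&p\text{ even}.\end{cases}$$
*This description takes $N-1$ draws and $O(N^2)$ time to compute. In the odd case, an entry of $\widehat p$ takes time $O(N^2)$.*

*Proof.* Let $X_k^\circ$ be $khA$ in the odd case and $I$ in the even case. Put $\xi_l=X_l(i_l,\cdot)/A(i_l,j_l)$, so that $AY_lX_l=A(\cdot,j_l)\xi_l$. Summing (3) twice gives
$$X_k=X_k^\circ-h^2\sum_{l\in S,\ l<k}(k-l)A(\cdot,j_l)\,\xi_l. \tag{7}$$
Row $i_k$ of (7) reads $\sum_lT(k,l)\xi_l=X_k^\circ(i_k,\cdot)$, which determines the $\xi_l$. Multiply (7) by $c_k$ and sum. Since $s_k'(0)=kh$, and $\phi_k(0)=1$ in the even case, $\sum_kc_kX_k^\circ$ equals $p'(0)A$ or $p(0)I$.

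Computing the $c_k$, the $d_l$ and $T$ takes time $O(N^2)$. An entry requires $O(N)$ queries and one triangular solve. ∎

### 5.2 Sampling without marginals

**Theorem 5.3.** *Suppose we have $\mathrm{ES}_1(M)$ and query access to vectors $u$ and $v$. Suppose we know $0<\epsilon\le\nu$ with $\|v\|\le\nu$ and $\|u-Mv\|\le\epsilon$. Put $\Gamma=\nu/\epsilon$.*

1. *With $O(\Gamma^2)$ oracle calls and operations, we can find a number $a$ that satisfies $\|u\|\le a\le\|u\|+4\epsilon$ with probability at least $0.99$.*
2. *Given such an $a$, and if $\|u\|\ge24\epsilon$, we can sample within total variation distance $12\epsilon/\|u\|$ of $\mathcal D_u$, using $O(\Gamma^7)$ expected oracle calls and operations.*

*The vectors $u$ and $v$ are queried only at coordinates of draws.*

*Proof.* *Part 1.* For a draw $(i,j)$, take the value $\operatorname{Re}\big(\overline{u(i)}v(j)/\overline{M(i,j)}\big)$, and take $0$ for $\bot$. The mean is $\operatorname{Re}\,u^\dagger Mv$, which is within $\epsilon\|u\|$ of $\|u\|^2$. The second moment is at most $\|u\|^2\nu^2$. By Chebyshev's inequality, the average $z$ of $\lceil100\Gamma^2\rceil$ values satisfies $|z-\|u\|^2|\le2\epsilon\|u\|$ with probability at least $0.99$. Output $a=\sqrt{\max(z,0)}+2\epsilon$.

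*Part 2, Step 1: a measure that we can sample.* Put $x=u/a$ and $y=v/\nu$. Let $\alpha_i=|x_i|^2$ and $\beta_j=|y_j|^2$, so that $\sum_i\alpha_i\le1$ and $\sum_j\beta_j\le1$. Call $(i,j)$ *balanced* if
$$0<\Gamma^{-1}|x_iy_j|\le|M(i,j)|\le\Gamma|x_iy_j|.$$
Let $\mu_{ij}=|x_iM(i,j)y_j|$ on balanced pairs, and $\mu_{ij}=0$ elsewhere. Write $\mu_i=\sum_j\mu_{ij}$ and $|\mu|=\sum_i\mu_i\le1$. Then
$$\mu_{ij}\le\Gamma\alpha_i\beta_j,\qquad \mu_{ij}\le\Gamma|M(i,j)|^2. \tag{8}$$
A *thinned draw* makes one draw and keeps it with probability $\mu_{ij}/(\Gamma|M(i,j)|^2)$. It returns $(i,j)$ with probability $\mu_{ij}/\Gamma$.

On balanced pairs, let $g_{ij}=\operatorname{Re}(\overline{x_i}M(i,j)y_j)/\mu_{ij}\in[-1,1]$. Define
$$w_i=\sum_j\mu_{ij}g_{ij},\qquad w_i^*=\frac{|u(i)|^2}{a\nu}.$$
An unbalanced pair has $|x_iM(i,j)y_j|\le(|M(i,j)|^2+\alpha_i\beta_j)/\Gamma$, so these pairs contribute at most $2/\Gamma$ in total. Also $\sum_i|x_i|\,|(Mv-u)(i)|/\nu\le1/\Gamma$. Thus
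$$\|w-w^*\|_1\le3/\Gamma. \tag{9}$$

*Step 2: the sampler.* Let $n_*=\lceil\Gamma^6\rceil$. Repeat the following trial until it produces an output.

1. Make thinned draws until one returns a pair $(i,j_0)$.
2. Keeping $i$ fixed, generate $j_1,\dots,j_{n_*-1}$ as follows. From the current state $j$, make one thinned draw. If it returns $(i',j')$, move to $j'$ with probability
$$\min\Big(1,\frac{\mu_{ij'}\mu_{i'j}}{\mu_{ij}\mu_{i'j'}}\Big).$$
In every other case, stay at $j$.
3. Let $\bar g=n_*^{-1}\sum_{k=0}^{n_*-1}g_{ij_k}$. Output $i$ with probability $\max(\bar g,0)$.

*Step 3: the variance for a fixed row.* Condition on $i$. The chain starts from $\pi(j)=\mu_{ij}/\mu_i$. For $j\ne j'$, its transition matrix $\Pi$ satisfies
$$\pi(j)\Pi(j,j')=\frac1{\Gamma\mu_i}\sum_{i'}\min(\mu_{ij}\mu_{i'j'},\ \mu_{ij'}\mu_{i'j}).$$
This is symmetric in $j$ and $j'$. So the chain is reversible and stationary, and $\mathbb E[\bar g\mid i]=w_i/\mu_i$.

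By (8), both arguments of the minimum are at most $\Gamma^2\alpha_i\alpha_{i'}\beta_j\beta_{j'}$. The minimum is at least their product divided by this bound. Hence, for distinct $j,j'$ in the support of $\pi$,
$$\pi(j)\Pi(j,j')\ge\frac{\mu_i}{\Gamma^3\alpha_i}\,\pi(j)\pi(j')\,\omega(j,j'),\qquad \omega(j,j'):=\sum_{i':\alpha_{i'}>0}\frac{\mu_{i'j}\mu_{i'j'}}{\alpha_{i'}\beta_j\beta_{j'}}. \tag{10}$$
The term $i'=i$ shows that $\omega>0$ on this support, so the chain is irreducible. Put $H_i=\sum_{j,j'}\pi(j)\pi(j')/\omega(j,j')$, with the sum over the support.

Let $g^0(j)=g_{ij}-w_i/\mu_i$. Choose $\varphi$ with $(I-\Pi)\varphi=g^0$, and set
$$V=\langle g^0,\varphi\rangle_\pi=\tfrac12\sum_{j,j'}\pi(j)\Pi(j,j')(\varphi(j)-\varphi(j'))^2 .$$
For $z\in[-1,1)$,
$$\sum_{k,l=0}^{n_*-1}z^{|k-l|}=n_*\frac{1+z}{1-z}-\frac{2z(1-z^{n_*})}{(1-z)^2}\le\frac{2n_*}{1-z}.$$
Expanding $g^0$ in eigenvectors of $\Pi$ therefore gives $\operatorname{Var}(\bar g\mid i)\le2V/n_*$.

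The number $V$ is also the covariance of $g_{i\cdot}$ and $\varphi$ under $\pi$. Since $|g_{ij}-g_{ij'}|\le2$, Cauchy–Schwarz and (10) give
$$V\le\sum_{j,j'}\pi(j)\pi(j')|\varphi(j)-\varphi(j')|\le\sqrt{2V}\,\Big(\frac{\Gamma^3\alpha_iH_i}{\mu_i}\Big)^{1/2}.$$
Consequently,
$$\operatorname{Var}(\bar g\mid i)\le\frac{4\Gamma^3\alpha_iH_i}{n_*\mu_i}. \tag{11}$$

*Step 4: averaging over rows.* An individual $H_i$ can be large. However, the factors $\omega$ cancel in a weighted sum over the rows with $\mu_i>0$:
$$\sum_i\frac{\mu_i^2H_i}{\alpha_i}=\sum_{j,j':\,\omega(j,j')>0}\frac1{\omega(j,j')}\sum_i\frac{\mu_{ij}\mu_{ij'}}{\alpha_i}\le\sum_{j,j'}\beta_j\beta_{j'}\le1 .$$
By Cauchy–Schwarz, $\sum_i\mu_i\sqrt{H_i}\le1$. For rows with $\mu_i<\alpha_i/\Gamma$, use $\operatorname{Var}(\bar g\mid i)\le1$. For the others, use (11). This gives
$$\sum_i\mu_i\sqrt{\operatorname{Var}(\bar g\mid i)}\le\frac1\Gamma+\frac{2\Gamma^2}{\sqrt{n_*}}\le\frac3\Gamma. \tag{12}$$

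A trial outputs $i$ with probability $\widetilde w_i/|\mu|$, where $\widetilde w_i=\mu_i\,\mathbb E[\max(\bar g,0)\mid i]$. Since $w_i^*\ge0$, taking the positive part cannot increase the distance to $w_i^*$. So (9) and (12) imply $\|\widetilde w-w^*\|_1\le6/\Gamma$.

Finally, $a\le2\|u\|$, so $\|w^*\|_1\ge\|u\|/(2\nu)\ge12/\Gamma$. The output distribution is thus within $\|\widetilde w-w^*\|_1/\|w^*\|_1\le12\epsilon/\|u\|$ of $\mathcal D_u$. The expected number of trials is $|\mu|/\|\widetilde w\|_1\le|\mu|\Gamma/6$, and each uses at most $\Gamma/|\mu|+n_*$ draws in expectation. By Wald's identity, the total is $O(\Gamma^7)$. ∎

## 6 Singular value transformation and matrix functions

For the upper bounds, replace the matrix by its multiple by $1/\Phi$, $f$ by $f(\Phi\,\cdot)/(L\Phi)$, and $\epsilon$ by $\epsilon/(L\Phi)$. We may then assume $\Phi=L=1$ and $\epsilon=K^{-1/2}$. Take $t=c_0/\epsilon$ for a sufficiently large absolute constant $c_0$, so that $N=O(K^2)$. The implied constants in the second-moment and approximation bounds below do not depend on $c_0$.

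### 6.1 Approximating singular value functions

*Proof of Theorem 3.1.* Extend $f$ to an odd function, which is still $1$-Lipschitz, and take $p$ from Lemma 3.6. Then $\|p(A)-f^{(\mathrm{SV})}(A)\|\le\epsilon/2$ and $\|p(A)\|_F\lesssim1$.

Let $B$ be the average of $\lceil t^2\rceil$ independent copies of $\widehat p$. Since $p'(0)=0$, Lemma 5.2 expresses $B$ as $CUR$, with $U$ block diagonal and stored in factored form. This uses $O(t^2N)=O(K^3)$ draws. Both the construction and an entry query take time $O(t^2N^2)=O(K^5)$.

Apply Theorem 5.1 with $Z=I$, for which $\zeta\le2t$ by (2). Each copy is unbiased and has variance $O(1)$. Hence
$$\mathbb E\|B-p(A)\|_F^2\lesssim t^{-2}. \tag{13}$$

For sampling we need an approximate preimage of $B$. Define the odd polynomial $q$ by $q(x)=\overline{p(x)}/x^2$ for real $x$. Then $Aq(A)^\dagger A=p(A)$. Lemma 3.6 and (1) give $\|q\|_\infty\lesssim t$ and $\|q\|_*\lesssim t^2$. By Lemma 3.5, $\|q(A)\|_F\lesssim t^2$.

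Let $W$ be the average of $\lceil t^2\rceil$ independent copies of $\widehat q$. Use the first bound of Theorem 5.1 with $Z=I$. Use the second with $Z=A^\dagger$, for which $\zeta^2\le2$, and take adjoints. We get
$$\mathbb E\|W\|_F^2\lesssim t^4,\qquad \mathbb E\|AW^\dagger A-p(A)\|_F^2\lesssim t^{-2}. \tag{14}$$
By (13), (14) and Markov's inequality, with probability at least $0.97$,
$$\|B-p(A)\|_F\le\epsilon/2,\qquad \|B-AW^\dagger A\|_F\le\epsilon,\qquad \|W\|_F\le\nu,$$
where $\nu$ is a fixed large multiple of $t^2$. The first inequality proves item 1.

Define $M((i,j),(j',i'))=A(i,j')A(i',j)$. Two independent draws from $A$ give one draw for $\mathrm{ES}_1(M)$, and $M\operatorname{vec}(W^\dagger)=\operatorname{vec}(AW^\dagger A)$. Apply Theorem 5.3 with $u=\operatorname{vec}B$, $v=\operatorname{vec}(W^\dagger)$ and $\Gamma=O(K^{3/2})$. The norm estimate takes time $O(\Gamma^2K^5)=O(K^8)$ and fails with probability at most $0.01$.

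A sample needs $O(K^{10.5})$ entries of $B$ and $W$ in expectation. Their positions come from independent draws, so they can be generated in advance in batches of $N$. For each copy of the estimator, a batch requires one triangular solve with $N$ right-hand sides. This takes time $O(N^{2.38})$ by fast matrix multiplication [CW90]. The amortized cost of an entry is $O(t^2N^{1.38})=O(K^{3.76})$, which proves item 3. ∎

### 6.2 Approximating the action on a vector

*Proof of Theorem 3.2.* Consider first the Hermitian case. Let $\widehat b$ be the average of $e_j/\overline{b(j)}$ over $\lceil t^2\rceil$ samples $j\sim\mathcal D_b$. As in Proposition 3.4, $\mathbb E\widehat b=b$, and for every fixed matrix $G$,
$$\mathbb E\|G(\widehat b-b)\|^2\le\|G\|_F^2/t^2. \tag{15}$$
With (2), this gives $\mathbb E\|s_k(H)\widehat b\|^2\le6$.

For a polynomial $g$ of degree less than $2N$, with odd part $g_{\rm o}$ and even part $g_{\rm e}$, put
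$$\mathcal A(g)=\widehat{g_{\rm o}}\,\widehat b+\widehat{g_{\rm e}}\,b .$$
Passing to either part does not increase $\|\cdot\|_\infty$ or $\|\cdot\|_*$. Moreover, $\|g_{\rm o}(H)\|_F\lesssim\|g\|_*$ by Lemma 3.5, and $\|Hg_{\rm o}(H)\|_F\le\|g\|_\infty$. Thus (15) and Theorem 5.1, with $Z=\widehat b$ and $Z=b$, give
$$\mathbb E\|\mathcal A(g)-g(H)b\|^2\lesssim\frac{\|g\|_*^2}{t^2},\qquad \mathbb E\|H(\mathcal A(g)-g(H)b)\|^2\lesssim\frac{\|g\|_\infty^2}{t^2}. \tag{16}$$
By Lemma 5.2, $\mathcal A(g)=g(0)b+Hz$ for a vector $z$ with $O(N)$ nonzero entries. Forming the right-hand sides and solving the two triangular systems takes time $O(Nt^2+N^2)=O(K^4)$. After that, an entry of $\mathcal A(g)$ takes time $O(K^2)$.

Take $p$ from Lemma 3.6 for the function $f-f(0)$, and let $q=p/x$. Then $\|q\|_\infty\lesssim1$ and $\|q\|_*\lesssim t$. Set
$$u=f(0)b+\mathcal A(p),\qquad v=\mathcal A(q).$$
By (16) and Markov's inequality, with probability at least $0.97$, both $\mathcal A(p)$ and $Hv$ are within $\epsilon/2$ of $p(H)b$, and $\|v\|\lesssim1$. This proves item 1.

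Let $M=[\,H\ \ b\,]/\sqrt2$ and $v'=\sqrt2\,(v,f(0))$. A fair choice between a draw from $H$ and a sample from $b$ implements $\mathrm{ES}_1(M)$. We have $\|u-Mv'\|\le\epsilon$ and $\|v'\|\lesssim1$. Theorem 5.3 applies with $\Gamma=O(\sqrt K)$. It gives time $O(\Gamma^2K^2)=O(K^3)$ for the norm and $O(\Gamma^7K^2)=O(K^{5.5})$ for a sample.

For singular value transformation, extend $f$ to an odd function and use
$$H=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad f(H)\begin{pmatrix}0\\b\end{pmatrix}=\begin{pmatrix}f^{(\mathrm{SV})}(A)b\\0\end{pmatrix}.$$
From $\mathrm{ES}_\Phi(A)$ and a fair coin we obtain $\mathrm{ES}_{\sqrt2\Phi}(H)$. The polynomial $p$ is now odd, and both $H$ and the $Y_k$ exchange the two blocks. So $u$ is supported on the first block, and all three conclusions carry over. ∎

### 6.3 The sample lower bound

*Proof of Theorem 3.3.* Fix an even integer $r$ and a large integer $m_0$. Group the indices $c\in[r]$ into pairs. Independently for each pair, assign the values $w_c=1$ and $w_c=2$ to its two members in random order.

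The matrix $A$ contains $r$ blocks on disjoint sets of rows and columns. Block $c$ has $2m_0/w_c$ rows and $w_cm_0$ columns, and all its entries equal $1/(\sqrt2m_0)$. The labels of the block rows and columns are assigned by uniformly random injections into $\{2,\dots,n\}$. Set $A(1,1)=1$, and set $A(1,j)=1/\sqrt{rm_0}$ for every block column $j$. All other entries are zero.

Each block has rank one and norm $1$, and row $1$ has squared norm $5/2$. Hence $\|A\|_F^2=r+5/2$ and $\|A\|<3$. Take $f(x)=\min(x,3)^3$, $L=27$ and $\epsilon=1/10$, so that $K=\Theta(r)$. For a row $i$ of block $c$,
$$\big(f^{(\mathrm{SV})}(A)e_1\big)(i)=(AA^\dagger Ae_1)(i)=\frac{w_c}{\sqrt{2rm_0}} .$$

Choose a uniform block $c^*$ and a uniform row $i$ in it. Ask the algorithm for $u(i)$, and guess $w_{c^*}$ by rounding. If $u$ has error at most $\epsilon$, rounding fails on at most $8rm_0\epsilon^2$ rows. Each row is chosen with probability at most $1/(rm_0)$. So the guess is correct with probability at least $0.9-0.08=0.82$.

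Now compare the true oracles with an idealized experiment. There, a sample first chooses a type:

- the entry $(1,1)$, with probability $1/\|A\|_F^2$;
- an entry of block $c$, with probability $1/\|A\|_F^2$ for each $c$;
- an entry in row $1$ and a column of block $c$, with probability $w_c/(r\|A\|_F^2)$ for each $c$.

Every block row or column that occurs, including the requested row $i$, receives a fresh uniform label. A query between labels already revealed, counting the label $1$ as revealed, returns the value determined by their blocks. Any other query returns zero.

The two experiments can be coupled to agree unless a block row or column occurs twice, or the algorithm guesses an unrevealed block label. The number of oracle calls is bounded in terms of $r$. So the probability of these events tends to zero as $m_0\to\infty$ and $n/m_0\to\infty$.

In the idealized experiment, condition on $c^*$ and on the values in all other pairs. Switching the two values in the pair of $c^*$ changes the distribution of a single type by $1/(r\|A\|_F^2)\le r^{-2}$ in total variation. It changes nothing else. An algorithm using at most $s$ samples therefore guesses $w_{c^*}$ with probability at most $\frac12+\frac{s}{2r^2}+o(1)$. Hence $s\ge r^2/2=\Omega(K^2)$. ∎

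**Remark 6.1** (Entry sampling is strictly weaker than row access). Let $A$ consist of a single block of the above form, with $n_0\in\{m_0,2m_0\}$ rows. The idealized experiment does not depend on $n_0$. So no dimension-independent number of oracle calls can determine $n_0$, whereas one row norm reveals it.

Query access to a matrix $G$ with $\|G-AA^\dagger\|\le1/10$ and dimension-independent Frobenius norm would also reveal $n_0$. Indeed, for independently sampled rows $i$ and $i'$, the variable $n_0G(i,i')$ has mean within $1/10$ of $1$ and second moment at most $\|G\|_F^2$. The factors $\check U,D,\check V$ of [CGL+19, Theorem 3.1], for $f(x)=x$ and small constant $\epsilon$, would supply such a matrix, namely $G=\check UD^2\check U^\dagger$. Those factors therefore cannot be obtained from entry samples, although by Theorem 3.1 their product can.
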